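# A Nesterov-type Acceleration in the Spectral Norm for Higher-Order Smooth Optimization over the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kume and Yamada proved that a restarted Nesterov-type method, run in adaptively centered Cayley charts of the Stiefel manifold $\mathrm{St}(p,N)$, drives a Lipschitz gradient to zero. Accelerated rates for non-convex costs are known in Euclidean and Riemannian norms, but converting them into bounds on the nuclear norm of the gradient costs a power of $p$. We present a different deterministic Nesterov-type method, in the same charts, that pays only a logarithm. If the gradient of the parametrized cost is Lipschitz with respect to the spectral norm, the method reduces the nuclear norm of the gradient to $\epsilon$ within $\mathcal O(\log(2p)\,\epsilon^{-2})$ evaluations. The bound becomes $\mathcal O(\log(2p)\,\epsilon^{-7/4})$ if the second derivative is also Lipschitz, and $\mathcal O(\log(2p)\,\epsilon^{-5/3})$ if the third is. The hidden factors depend only on the Lipschitz constants and the initial gap. For Schatten $q$-norms with $1<q<\infty$, a non-explicit variant replaces $\log(2p)$ by a constant depending only on $q$. The bounds count function and gradient evaluations only; each iteration also solves exactly a subproblem that needs no evaluation.**

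***Index Terms*—Stiefel manifold, Cayley parametrization, non-convex optimization, Nesterov acceleration, spectral norm, noncommutative Grothendieck inequality**

## I. Introduction

We study the following problem.

**Problem I.1.** *Let $\mathrm{St}(p,N):=\{X\in\mathbb R^{N\times p}\mid X^{\mathrm T}X=I_p\}$, $p\le N$, and let $f:\mathbb R^{N\times p}\to\mathbb R$ be continuously differentiable with $\nabla f$ Lipschitz on $\mathrm{St}(p,N)$. Using few evaluations of $f$ and $\nabla f$, find a point of $\mathrm{St}(p,N)$ at which the Riemannian gradient $\operatorname{grad}f$ is small.*

The Adaptive Localized Cayley Parametrization (ALCP) of Kume and Yamada [1] transfers this problem to a vector space through charts whose centers follow the iterates. Their main result [1, Theorem IV.1] states that the gradients generated by a restarted Nesterov method with ALCP tend to zero. It gives no rate. Their later work [2] treats further Euclidean algorithms with ALCP.

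The best known dimension-free rates come from Euclidean optimization. With a Lipschitz gradient, an $\epsilon$-stationary point can be found with $\mathcal O(\epsilon^{-7/4}\log\epsilon^{-1})$ evaluations if the Hessian is Lipschitz, and with $\mathcal O(\epsilon^{-5/3}\log\epsilon^{-1})$ if the third derivative is Lipschitz [3]. See [4], [5] for refinements and [6], [7] for the optimality of these exponents. The exponent $7/4$ was extended to Riemannian manifolds in [8].

These results use a norm induced by an inner product. Another natural choice for Problem I.1 is the spectral norm, whose unit ball has $\mathrm{St}(p,N)$ as its set of extreme points. It also underlies spectral descent and its recent variants with orthogonality constraints [9], [10]. The gradient is then measured in the nuclear norm, the largest of the Schatten norms. In this geometry, steepest descent has a dimension-free bound $\mathcal O(\epsilon^{-2})$, whereas the accelerated bounds acquire a power of $p$.

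Changing the norm in the known proofs does not remove this power. For smooth convex minimization in the spectral norm, the rate $1/n$ after $n$ steps is optimal in high dimension, up to a logarithm [11]. Adaptive preconditioning does accelerate convex problems [12]–[14], but under the stronger hypothesis that a single structured metric of small trace dominates the Hessian everywhere.

In this paper, we show that higher-order smoothness is enough for acceleration in the spectral norm. We present (i) a rule for choosing search directions that learns a metric while the algorithm runs (Theorem III.4), and (ii) a Nesterov-type method with ALCP built on such rules (Theorem IV.4). The table shows the resulting evaluation counts for reaching nuclear norm $\epsilon$. The gradient is Lipschitz in every row, and the initial gap and the spectral-norm Lipschitz constants are treated as fixed.

| Additional Lipschitz derivative | Steepest descent in the spectral norm | Converted Euclidean rate, logarithms omitted | Corollary IV.5 |
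|---|---|---|---|
| none | $\epsilon^{-2}$ | $p\,\epsilon^{-2}$ | $\log(2p)\,\epsilon^{-2}$ |
| second | $\epsilon^{-2}$ | $p^{7/8}\epsilon^{-7/4}$ | $\log(2p)\,\epsilon^{-7/4}$ |
| third | $\epsilon^{-2}$ | $p^{5/6}\epsilon^{-5/3}$ | $\log(2p)\,\epsilon^{-5/3}$ |

To our knowledge, the last two bounds have no earlier counterpart even for unconstrained matrix problems. Proposition III.5 extends them to an arbitrary norm, with its UMD (unconditional martingale difference) constant in place of $\log(2p)$, through a rule that is not explicit. Our algorithm keeps the charts and centers of [1] but uses a different and more expensive iteration (Remark IV.6).

The main observation is that the discretization error of the method is essentially one Hessian evaluated on the successive changes of direction. The noncommutative Grothendieck inequality of Pisier and Haagerup [15] bounds this error by the spectral norm of a matrix quadratic variation. An adaptive metric keeps that variation polylogarithmic.

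Several ingredients come from earlier work. Testing convexity along the iterates and exploiting a violation is the strategy of [3]. Our weights follow methods that make the last gradient small [17], [18]. An online learner selects the increments in [19]. Our metric update is a matrix form of the diagonal update in [12], and [14] contains a logarithmic bound related to Lemma III.3. Proposition III.5 uses Burkholder's function [21], which was brought to online learning in [20]. The Grothendieck inequality was applied to approximation algorithms under orthogonality constraints in [16].

**Notation.** We write $\langle A,B\rangle:=\operatorname{tr}(A^{\mathrm T}B)$, and gradients refer to this inner product. The Schatten $q$-norm is $\|\cdot\|_{[q]}$, and $1/q+1/q'=1$. Thus $\|\cdot\|_{[1]}$ is the nuclear norm, $\|\cdot\|_{[2]}=\|\cdot\|_F$, and $\|\cdot\|_{[\infty]}=\|\cdot\|_2$ is the spectral norm. The norm of a multilinear form is its largest absolute value on unit vectors. The matrix $I_{N\times p}$ consists of the first $p$ columns of $I\in\mathbb R^{N\times N}$. We put $\operatorname{grad}f(X):=\Pi_X(\nabla f(X))$, where $\Pi_X(G):=G-X(X^{\mathrm T}G+G^{\mathrm T}X)/2$. The letter $C$ denotes absolute constants.

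## II. Preliminary

**Definition II.1 (Cayley parametrization and centers [1]).** Let

$$Q_{N,p}:=\left\{\begin{bmatrix}A&-B^{\mathrm T}\\ B&0\end{bmatrix}\;\middle|\;A=-A^{\mathrm T}\in\mathbb R^{p\times p},\ B\in\mathbb R^{(N-p)\times p}\right\}.$$

For $S\in\mathrm O(N)$ and $V\in Q_{N,p}$, put

$$\Phi_S^{-1}(V):=S(I-V)(I+V)^{-1}I_{N\times p},\qquad f_S:=f\circ\Phi_S^{-1}.$$

A *center for* $X\in\mathrm{St}(p,N)$ is $S=\operatorname{diag}(Q_1Q_2^{\mathrm T},I_{N-p})$, where $Q_1\Sigma Q_2^{\mathrm T}$ is a singular value decomposition of the upper $p\times p$ block of $X$.

The map $\Phi_S^{-1}$ is a diffeomorphism onto an open subset of $\mathrm{St}(p,N)$, with inverse $\Phi_S$ [1, Prop. III.2]. If $S$ is a center for $X$, then $\Phi_S(X)$ is defined and $\|\Phi_S(X)\|_2\le1$ [1, Lemma III.5].

We fix a norm $\|\cdot\|$ on $Q_{N,p}$, with unit ball $\mathcal B$ and dual norm $\|G\|_*:=\max_{U\in\mathcal B}\langle G,U\rangle$.

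**Definition II.2 (Smoothness in the Cayley domain).** Let $\nu\in\{1,2,3\}$. Condition $(\mathrm A_\nu)$ holds with $L_\nu>0$ if, for every $S\in\mathrm O(N)$, the derivative $\mathrm D^\nu f_S$ exists and is $L_\nu$-Lipschitz on $Q_{N,p}$ with respect to $\|\cdot\|$.

In Problem I.1, $(\mathrm A_1)$ always holds with some $L_1$, by [1, Lemma III.6] and the equivalence of norms. The next lemma shows that passing between the manifold and the charts introduces no dimensional factor.

**Lemma II.3 (Transfer in Schatten norms).** *Let $\|\cdot\|=\|\cdot\|_{[q]}$ with $1\le q\le\infty$.*

*(a) Suppose that $f$ is $C^{\nu+1}$. Let $\mu_j>0$ bound the norm of $\mathrm D^jf(X)$, with respect to $\|\cdot\|_{[q]}$, for all $X\in\mathrm{St}(p,N)$. Then $(\mathrm A_\nu)$ holds with $L_\nu=C(\mu_1+\dots+\mu_{\nu+1})$.*

*(b) If $\|V\|_2\le2$ and $X=\Phi_S^{-1}(V)$, then $\|\operatorname{grad}f(X)\|_{[q']}\le60\|\nabla f_S(V)\|_*$.*

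*Proof.* Put $R:=(I+V)^{-1}$, so that $\|R\|_2\le1$ and $\Phi_S^{-1}(V)=S(2R-I)I_{N\times p}$.

(a) The $j$th derivative of $R$ in directions $E_1,\dots,E_j$ is, up to sign, the sum of the $j!$ products $RE_{\sigma(1)}R\cdots E_{\sigma(j)}R$. Hence

$$\|\mathrm D^j\Phi_S^{-1}(V)[E_1,\dots,E_j]\|_{[q]}\le2\,j!\prod_i\|E_i\|_{[q]}.$$

The chain rule now bounds $\mathrm D^{\nu+1}f_S$ as claimed.

(b) Let $\|G\|_{[q]}\le1$. The tangent vector $\Xi:=\Pi_X(G)$ satisfies $\|\Xi\|_{[q]}\le2$, and

$$\Xi=\mathrm D\Phi_S^{-1}(V)[E]=-2SRERI_{N\times p}$$

for some $E\in Q_{N,p}$. Let $A,B$ be the blocks of $V$, and $E_A,E_B$ those of $E$. For $J:=I_p+A+B^{\mathrm T}B$ we have $(I+V)\left[\begin{smallmatrix}I_p\\-B\end{smallmatrix}\right]=I_{N\times p}J$. Since $\|I+V\|_2\le\sqrt5$, this gives $\|J\|_2\le5$ and

$$\begin{bmatrix}E_A+E_B^{\mathrm T}B\\E_B\end{bmatrix}=E\begin{bmatrix}I_p\\-B\end{bmatrix}=-\tfrac12(I+V)S^{\mathrm T}\Xi J .$$

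The right side has Schatten $q$-norm at most $12$. Thus $\|E_B\|_{[q]}\le12$, $\|E_A\|_{[q]}\le36$ and $\|E\|_{[q]}\le60$. Finally, $\langle\operatorname{grad}f(X),G\rangle=\langle\nabla f(X),\Xi\rangle=\langle\nabla f_S(V),E\rangle$. Maximize over $G$. ∎

**Fact II.4 (Noncommutative Grothendieck inequality [15]).** *Let $h$ be a complex bilinear form on $\mathbb C^{N\times N}$, with norm $\|h\|$ with respect to the spectral norm. There are states (positive linear functionals of norm one) $\varphi_1,\dots,\varphi_4$ such that, for all $x,y$,*

$$|h[x,y]|\le\|h\|\,\big(\varphi_1(x^*x)+\varphi_2(xx^*)\big)^{1/2}\big(\varphi_3(y^*y)+\varphi_4(yy^*)\big)^{1/2}.$$

**Corollary II.5.** *Let $H$ be a real bilinear form on $Q_{N,p}$ of norm at most one with respect to $\|\cdot\|_2$. Every finite family $(E_i)\subset Q_{N,p}$ satisfies*

$$\sum_i|H[E_i,E_i]|\le16\Big\|\sum_iE_iE_i^{\mathrm T}\Big\|_2 .$$

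*Proof.* Taking the skew-symmetric part and then setting the lower right block to zero projects $\mathbb R^{N\times N}$ onto $Q_{N,p}$ with norm at most $2$. So $H$ extends to $\mathbb R^{N\times N}$ with norm at most $4$.

The complex bilinear extension $h$ has norm at most $8$. Indeed, after multiplying $x$ by a unimodular scalar, $h[x,y]$ is real and equals $h[\operatorname{Re}x,\operatorname{Re}y]-h[\operatorname{Im}x,\operatorname{Im}y]$.

Since $E_i^{\mathrm T}E_i=E_iE_i^{\mathrm T}$, Fact II.4 gives $|H[E_i,E_i]|\le4\sum_{k=1}^4\varphi_k(E_iE_i^{\mathrm T})$. Sum over $i$. ∎

## III. Direction rules in the Cayley domain

Our method will maintain an average $M_t$ of gradients and move along $-U_t$ with $U_t\in\mathcal B$. The direction must follow $M_t$ while keeping the Hessian small on the changes $U_t-U_{t-1}$. The following definition expresses both requirements.

**Definition III.1 (Direction rule).** A *direction rule* assigns a point $U_t\in\mathcal B$ to each finite sequence $M_0,\dots,M_t\in Q_{N,p}$. Put $M_{-1}=U_{-1}=0$ and

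$$E_i:=U_i-U_{i-1},\qquad \Gamma_t:=\sum_{i=0}^t\langle M_i-M_{i-1},U_i\rangle .$$

The rule has *constant* $\kappa\ge1$ if

$$\|M_t\|_*+\sum_{i=0}^t|H[E_i,E_i]|\le\Gamma_t+\kappa^2\tag{1}$$

for every sequence, every $t$, and every bilinear form $H$ of norm at most one with respect to $\|\cdot\|$.

**Remark III.2 (On a fixed metric).** Let $U_t$ maximize $\langle M_t,U\rangle-\|U\|_F^2$ over $\mathcal B$, with maximum $W_t$ and $W_{-1}=0$. Strong concavity gives

$$W_t\le W_{t-1}+\langle M_t-M_{t-1},U_t\rangle-\|E_t\|_F^2.$$

For the Frobenius norm, this yields (1) with $\kappa=1$. For the spectral norm it yields only $\kappa=\sqrt{2p}$, using that elements of $Q_{N,p}$ have rank at most $2p$.

For the spectral norm we therefore adapt the metric. Starting from $P_0:=p^{-1}I\in\mathbb R^{N\times N}$, define

$$\left.\begin{aligned}U_t&:=\arg\max_{U\in\mathcal B}\ \langle M_t,U\rangle-\tfrac12\operatorname{tr}(U^{\mathrm T}P_tU)\\ P_{t+1}&:=P_t+\tfrac14P_t^{1/2}E_tE_t^{\mathrm T}P_t^{1/2}.\end{aligned}\right\}\tag{2}$$

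Since $\|E_t\|_2\le2$, we have $P_t\preceq P_{t+1}\preceq2P_t$.

**Lemma III.3 (Matrix quadratic variation).** *In (2), let $\eta:=\operatorname{tr}(P_{t+1}-P_0)$. Then*

$$\Big\|\sum_{i=0}^tE_iE_i^{\mathrm T}\Big\|_2\le\big(4+\ln(1+p\eta)\big)^2 .$$

*Proof.* Put $\Lambda_i:=P_{i+1}-P_i$, $a:=1/p$ and $b:=a+\eta$, so that $P_{t+1}\preceq bI$.

For $s>0$, let $R_i(s):=(P_i+sI)^{-1}$ and $T_i:=R_i^{1/2}\Lambda_iR_i^{1/2}$. Because $0\preceq T_i\preceq I$,

$$R_i-R_{i+1}=R_i^{1/2}T_i(I+T_i)^{-1}R_i^{1/2}\succeq\tfrac12R_i\Lambda_iR_i .$$

Summing over $i$, we obtain for every unit vector $v\in\mathbb R^N$

$$\sum_i\|\Lambda_i^{1/2}R_i(s)v\|_2^2\le\frac2{a+s}-\frac2{b+s}\le2\min\Big\{\frac1a,\frac1s,\frac b{s^2}\Big\}.$$

Now apply $P_i^{-1/2}=\pi^{-1}\int_0^\infty R_i(s)s^{-1/2}\,ds$ and Minkowski's integral inequality:

$$\begin{aligned}\Big(\sum_i\|\Lambda_i^{1/2}P_i^{-1/2}v\|_2^2\Big)^{1/2}&\le\frac{\sqrt2}\pi\left(\int_0^a\frac{ds}{\sqrt{as}}+\int_a^b\frac{ds}s+\int_b^\infty\frac{\sqrt b\,ds}{s^{3/2}}\right)\\&=\frac{\sqrt2}\pi\Big(4+\ln\frac ba\Big).\end{aligned}$$

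The claim follows from $E_iE_i^{\mathrm T}=4P_i^{-1/2}\Lambda_iP_i^{-1/2}$ and $8<\pi^2$. ∎

**Theorem III.4 (Direction rule for the spectral norm).** *For $\|\cdot\|=\|\cdot\|_2$, the rule (2) has constant $\kappa=11(4+\ln p)$.*

*Proof.* Let $W_t$ be the maximum value in (2), and put $P_{-1}:=P_0$ and $W_{-1}:=0$. We use in turn $P_t\succeq P_{t-1}$, strong concavity at the maximizer $U_{t-1}$, and $P_{t-1}\succeq P_t/2$:

$$\begin{aligned}W_t-\langle M_t-M_{t-1},U_t\rangle&\le\langle M_{t-1},U_t\rangle-\tfrac12\operatorname{tr}(U_t^{\mathrm T}P_{t-1}U_t)\\&\le W_{t-1}-\tfrac12\operatorname{tr}(E_t^{\mathrm T}P_{t-1}E_t)\\&\le W_{t-1}-\operatorname{tr}(P_{t+1}-P_t).\end{aligned}$$

Hence $W_t\le\Gamma_t-\eta$, with $\eta$ as in Lemma III.3.

For $U\in\mathcal B$ we have $\operatorname{tr}(U^{\mathrm T}P_tU)\le\|U\|_F^2/p+\eta\le2+\eta$. Thus $W_t\ge\|M_t\|_*-1-\eta/2$, and

$$\|M_t\|_*\le\Gamma_t+1-\eta/2 .$$

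Corollary II.5, Lemma III.3 and $1+p\eta\le p(1+\eta)$ give

$$\sum_{i=0}^t|H[E_i,E_i]|\le32(4+\ln p)^2+32\ln^2(1+\eta).$$

Add the last two inequalities and use $32\ln^2(1+\eta)\le\eta/2+1100$, which holds for all $\eta\ge0$. Since $32(4+\ln p)^2+1101\le121(4+\ln p)^2$, we obtain (1). ∎

For a general norm, the *UMD constant* $\beta\ge1$ is the least number such that

$$\mathbb E\Big\|\sum_i\sigma_id_i\Big\|^2\le\beta^2\,\mathbb E\Big\|\sum_id_i\Big\|^2$$

for all finite, mean-zero, square-integrable martingale difference sequences $(d_i)$ in $Q_{N,p}$ and all fixed signs $(\sigma_i)$. For $\|\cdot\|_{[q]}$ with $1<q<\infty$, one has $\beta\le Cq^2/(q-1)$. This is [22], combined with the change of exponent in [21, Sec. 4.2].

**Proposition III.5 (Direction rule for an arbitrary norm).** *Every norm on $Q_{N,p}$ admits a direction rule with constant $\kappa=4\beta$.*

*Proof.* Taking the supremum over all $(d_i)$ and $(\sigma_i)$ as above, define

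$$\Psi_0(x,y):=\sup\mathbb E\Big[\big\|y+\textstyle\sum_i\sigma_id_i\big\|^2-2\beta^2\big\|x+\sum_id_i\big\|^2\Big].$$

The zero martingale and the triangle inequality in $L^2$ give

$$\|y\|^2-2\beta^2\|x\|^2\le\Psi_0(x,y)\le2(\|y\|+\beta\|x\|)^2 .$$

The function $\Psi_0$ is lower semicontinuous, even, and convex in $y$.

It is also midpoint concave along every direction $(h,\sigma h)$ with $\sigma=\pm1$. To see this, let a fair coin choose a first difference $\pm h$, and give this difference the sign $\sigma$. Continue with a nearly optimal sequence for $(x+h,y+\sigma h)$ multiplied by the indicator of heads. Then append one for $(x-h,y-\sigma h)$ multiplied by the indicator of tails.

Let $\Psi$ be the convolution of $\Psi_0$ with a smooth even probability density supported in $\mathcal B\times\mathcal B$. Then $\Psi$ is smooth, even, convex in $y$, and concave along all directions $(h,\pm h)$. Moreover,

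$$\Psi(0,0)\le8\beta^2,\qquad\Psi(x,y)\ge\|y\|^2-8\beta^2\quad(x\in\mathcal B).\tag{3}$$

It is concave in $x$, because

$$\Psi(x,y)\ge\tfrac14\sum_{\sigma,\sigma'=\pm1}\Psi(x+\sigma h,y+\sigma'h)\ge\tfrac12\sum_{\sigma=\pm1}\Psi(x+\sigma h,y).$$

Let $\xi_t:=\sum_{i\le t}\varepsilon_iE_i$ with independent uniform signs $\varepsilon_i$, and put $\psi_t(U):=\mathbb E\Psi(U,\xi_t)$. Choose

$$U_t\in\arg\max_{U\in\mathcal B}\ \langle M_t,U\rangle+\psi_t(U).$$

Here $\psi_t$ is concave and depends continuously on $U_t$ through $E_t$, so a solution exists by Kakutani's fixed point theorem. By evenness, $U_{-1}=0$ satisfies the same condition for $t=-1$. Let $W_t$ be the maximum value.

Concavity along $(E_t,\pm E_t)$, averaging over $\varepsilon_t$, and optimality of $U_{t-1}$ give

$$\psi_t(U_t)\le\psi_{t-1}(U_{t-1})+\langle\nabla\psi_{t-1}(U_{t-1}),E_t\rangle\le\psi_{t-1}(U_{t-1})-\langle M_{t-1},E_t\rangle .$$

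Hence $W_t\le W_{t-1}+\langle M_t-M_{t-1},U_t\rangle$. Together with (3), this yields

$$\|M_t\|_*+\mathbb E\|\xi_t\|^2\le\Gamma_t+16\beta^2 .$$

Finally, choose signs $\sigma_i$ with $\sigma_iH[E_i,E_i]\ge0$. By the Cauchy–Schwarz inequality,

$$\sum_i|H[E_i,E_i]|=\mathbb E\,H\Big[\sum_i\varepsilon_i\sigma_iE_i,\ \xi_t\Big]\le\mathbb E\|\xi_t\|^2 .\qquad∎$$

## IV. Nesterov-type acceleration with ALCP and a direction rule

The method works in *epochs*. Each epoch uses one center $S$, a radius $r\le1$ and the parameters

$$K:=\Big\lceil10\kappa\sqrt{L_1r/\epsilon}\Big\rceil,\qquad\lambda:=\frac{4L_1r}{K^2},\qquad\alpha:=\frac{\epsilon}{20r}.$$

Its weights are

$$s_t:=r\frac{(K-t)(K-t+1)}{K(K+1)},\qquad a_t:=s_t-s_{t+1}=\frac{2r(K-t)}{K(K+1)},\qquad\theta_t:=\frac{a_t}{s_t}=\frac2{K-t+1}.$$

Starting from $Y_0$ and $M_{-1}=U_{-1}=0$, it performs for $t=0,\dots,K-1$

$$\left.\begin{aligned}Z_t&:=Y_t-a_tU_{t-1}\\M_t&:=(1-\theta_t)M_{t-1}+\theta_t\nabla f_S(Z_t)\\U_t&:=\text{the output of the direction rule for }M_0/\lambda,\dots,M_t/\lambda\\Y_{t+1}&:=Y_t-a_tU_t.\end{aligned}\right\}\tag{4}$$

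For $t\ge1$, the first line is the Nesterov extrapolation $Z_t=Y_t+\frac{K-t}{K-t+1}(Y_t-Y_{t-1})$. All $Y_t$ and $Z_t$ lie within distance $r$ of $Y_0$. Since $\theta_{K-1}=1$, we have $M_{K-1}=\nabla f_S(Z_{K-1})$.

Put

$$\operatorname{Br}(Y,Z):=f_S(Y)-f_S(Z)-\langle\nabla f_S(Z),Y-Z\rangle,$$

and call $(Y,Z)$ *violating* if $\operatorname{Br}(Y,Z)<-\alpha\|Y-Z\|^2$. We inspect the following pairs, in this order:

$$(Y_0,Z_0),\dots,(Y_{K-1},Z_{K-1}),\ (Y_K,Z_0),\dots,(Y_K,Z_{K-1}).\tag{5}$$

---

**Algorithm 1** Nesterov-type method with ALCP and a direction rule

**Input:** $X_0\in\mathrm{St}(p,N)$, $\epsilon>0$, $L_1$, and a direction rule with constant $\kappa$.

Set $X\leftarrow X_0$ and $r\leftarrow1$. Repeat the following epoch.

1. Choose a center $S$ for $X$, put $Y_0:=\Phi_S(X)$, and run (4).
2. If $\|\nabla f_S(Z_{K-1})\|_*\le\epsilon$, **output** $\widehat X:=\Phi_S^{-1}(Z_{K-1})$ and stop.
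3. If no pair in (5) is violating, put $V:=Y_K$. Otherwise take the first violating pair $(Y,Z)$, and let $V$ minimize $f_S$ over the two points $Z\pm3r(Y-Z)/\|Y-Z\|$.
4. If $f_S(V)\le f(X)-r\epsilon/20$, set $X\leftarrow\Phi_S^{-1}(V)$ and call the epoch *successful*. Otherwise set $r\leftarrow r/2$.

---

In the next three lemmas we assume $(\mathrm A_1)$ and $(\mathrm A_\nu)$, and we consider an epoch with

$$r\le r_\nu:=\big(\epsilon/(2000L_\nu)\big)^{1/\nu}.\tag{6}$$

Let $w_t:=1/s_{t+1}$ for $t<K-1$, and $w_{K-1}:=1/s_{K-1}$. We also write

$$G_t:=\nabla f_S(Z_t),\qquad e_t:=\operatorname{Br}(Y_{t+1},Z_t),\qquad b_t:=\langle M_t-M_{t-1},U_t\rangle-w_t|e_t| .$$

**Lemma IV.1 (Discretization error).** *For $0\le t<K$, we have $\sum_{i=0}^tb_i\ge\|M_t\|_*-\epsilon/10$.*

*Proof.* We have $Y_{i+1}-Z_i=-a_iE_i$ and $\|E_i\|\le2$. Taylor's formula gives

$$|e_i|\le\tfrac12a_i^2\big(|H[E_i,E_i]|+4\omega\big),$$

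where $H$ has norm at most $L_1$ and

$$(H,\omega):=\begin{cases}(0,\ L_1)&(\nu=1)\\(\mathrm D^2f_S(Y_0),\ L_2r)&(\nu=2)\\(\mathrm D^2f_S(Y_0),\ \sqrt{2L_1L_3}\,r)&(\nu=3).\end{cases}$$

For $\nu=3$ we used that $\mathrm D^3f_S$ has norm at most $\sqrt{2L_1L_3}$. Indeed, a central difference of $\mathrm D^2f_S$ with step $s$ bounds this norm by $L_1/s+L_3s/2$ for every $s>0$.

The formulas for the weights give $w_ia_i^2\le8r/K^2$. Apply (1) to the sequence $(M_i/\lambda)$ and the form $H/L_1$, and multiply by $\lambda$. This yields

$$\sum_{i=0}^tb_i\ge\|M_t\|_*-\lambda\kappa^2-16\omega r/K .$$

By the choice of $K$, $\lambda\kappa^2\le0.04\epsilon$. If $\nu\le2$, then $16\omega r/K\le16L_\nu r^\nu\le0.06\epsilon$ by (6). If $\nu=3$, then $16\omega r/K\le1.6\sqrt{2L_3r^3\epsilon}\le0.06\epsilon$. ∎

**Lemma IV.2 (Estimates before a violation).**

*(a) Let $0\le k\le K$. If no pair $(Y_t,Z_t)$ with $t<k$ is violating, then*

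$$f_S(Y_k)\le f_S(Y_0)+r\epsilon/10+\alpha r^2.$$

*(b) If no pair in (5) is violating, then*

$$\|G_{K-1}\|_*\le\frac{f_S(Y_0)-f_S(Y_K)}r+\frac{3\epsilon}5 .$$

*Proof.* The definition of $\operatorname{Br}$ gives the identities

$$f_S(Y_t)-f_S(Y_{t+1})=a_t\langle G_t,U_t\rangle+\operatorname{Br}(Y_t,Z_t)-e_t,\tag{7}$$

$$f_S(Y_{t+1})-f_S(Y_K)-\langle G_t,Y_{t+1}-Y_K\rangle=e_t-\operatorname{Br}(Y_K,Z_t).\tag{8}$$

(a) We may assume $k\ge1$. In (7), use $a_tG_t=s_t(M_t-M_{t-1})+a_tM_{t-1}$, together with $s_tw_t\ge1$ and $\operatorname{Br}(Y_t,Z_t)\ge-\alpha a_t^2$. Summation gives

$$f_S(Y_0)-f_S(Y_k)\ge\sum_{t<k}s_tb_t-\sum_{t\le k-2}a_{t+1}\|M_t\|_*-\alpha r^2 .$$

By summation by parts and Lemma IV.1,

$$\sum_{t<k}s_tb_t=\sum_{t\le k-2}a_t\sum_{i\le t}b_i+s_{k-1}\sum_{i<k}b_i\ge\sum_{t\le k-2}a_t\|M_t\|_*-\frac{r\epsilon}{10}.$$

Since $a_t\ge a_{t+1}$, the claim follows.

(b) Put $R_K:=0$ and, for $t<K$,

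$$R_t:=\frac{f_S(Y_t)-f_S(Y_K)-\langle M_{t-1},Y_t-Y_K\rangle}{s_t},\qquad c_t:=w_t-\frac1{s_t}\ge0 .$$

For $t<K-1$ we have $M_t/s_{t+1}=M_{t-1}/s_t+c_tG_t$. With (8), this gives

$$R_{t+1}-R_t=c_t\big(e_t-\operatorname{Br}(Y_K,Z_t)\big)+\frac{f_S(Y_{t+1})-f_S(Y_t)+a_t\langle M_{t-1},U_t\rangle}{s_t}.$$

The same identity holds for $t=K-1$, where $c_t=0$. Inserting (7), we get

$$R_{t+1}-R_t\le-b_t-\frac{\operatorname{Br}(Y_t,Z_t)}{s_t}-c_t\operatorname{Br}(Y_K,Z_t).$$

Now $\|Y_t-Z_t\|\le a_t\le s_t$ and $\|Y_K-Z_t\|\le s_t+a_t$. For $t<K-1$ we have $\theta_t\le2/3$, and hence

$$c_t(s_t+a_t)^2=a_t\frac{(1+\theta_t)^2}{1-\theta_t}\le9a_t .$$

As no pair is violating, $R_{t+1}-R_t\le-b_t+10\alpha a_t$ for all $t<K$. Summation gives $\sum_tb_t\le R_0+\epsilon/2$. Apply Lemma IV.1 with $t=K-1$, and recall that $M_{K-1}=G_{K-1}$ and $R_0=(f_S(Y_0)-f_S(Y_K))/r$. ∎

**Lemma IV.3 (Progress of an epoch).** *An epoch satisfying (6) either stops the algorithm or is successful.*

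*Proof.* Suppose that the epoch does not stop the algorithm. If no pair is violating, Lemma IV.2(b) gives $f_S(Y_K)\le f_S(Y_0)-2r\epsilon/5$, so the epoch is successful. For $\nu=1$ this is the only case, because (6) implies $L_1/2\le\alpha$.

Let $\nu\in\{2,3\}$, and let $(Y,Z)$ be the first violating pair. By the ordering of (5), Lemma IV.2(a) applies to $Y$. Put

$$\rho:=\|Y-Z\|\in(0,2r],\qquad h:=3r,\qquad\phi(u):=f_S\big(Z+u(Y-Z)/\rho\big).$$

In the notation of divided differences, $\phi[0,0,\rho]=\operatorname{Br}(Y,Z)/\rho^2<-\alpha$. Their recurrence relation gives

$$\phi[-h,h,\rho]-\phi[0,0,\rho]=h\big(\phi[0,0,h,\rho]-\phi[-h,0,h,\rho]\big)=h^2\phi[-h,0,0,h,\rho].$$

Since $\phi^{(\nu)}$ is $L_\nu$-Lipschitz, its divided differences of order $\nu+1$ have absolute value at most $L_\nu/(\nu+1)!$. The displayed quantity is therefore at most $L_2h/3$ if $\nu=2$, and at most $L_3h^2/24$ if $\nu=3$. In both cases it is at most $L_\nu r^{\nu-1}\le\alpha/100$. Hence $\phi[-h,h,\rho]\le-0.99\alpha$.

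Evaluate at $\rho$ the linear interpolant of $\phi$ with nodes $\pm h$, and use $h^2-\rho^2\ge5r^2$:

$$\min\{\phi(h),\phi(-h)\}\le\phi(\rho)+(h^2-\rho^2)\phi[-h,h,\rho]\le f_S(Y)-4\alpha r^2 .$$

By Lemma IV.2(a), the right side is at most $f_S(Y_0)+r\epsilon/10-3\alpha r^2=f(X)-r\epsilon/20$. ∎

We can now state the main result. The algorithm is given neither $\nu$ nor the constants $L_2,L_3$.

**Theorem IV.4 (Evaluation complexity of Algorithm 1).** *Fix a norm on $Q_{N,p}$ and a direction rule with constant $\kappa$. Assume $(\mathrm A_1)$ and $(\mathrm A_\nu)$ for some $\nu\in\{1,2,3\}$. Let $0<\epsilon\le\min\{L_1,L_\nu\}$ and $\Delta:=f(X_0)-\min f(\mathrm{St}(p,N))$. Then Algorithm 1 stops, with $\|\nabla f_S(Z_{K-1})\|_*\le\epsilon$, after at most*

$$C\kappa\left(\Delta\,L_1^{1/2}L_\nu^{1/(2\nu)}\,\epsilon^{-\frac{3\nu+1}{2\nu}}+\sqrt{L_1/\epsilon}\right)\tag{9}$$

*evaluations of $f$ and $\nabla f$, all at points of $\mathrm{St}(p,N)$.*

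*Proof.* By Lemma IV.3, the radius is halved only when $r>\max\{r_1,r_\nu\}$. Since $r_1,r_\nu\le1$, every epoch has $r\ge\max\{r_1,r_\nu\}/2$. In particular $L_1r/\epsilon\ge1/4000$, so that $K\le74\kappa\sqrt{L_1r/\epsilon}$. An epoch uses at most $3K+3$ evaluations. It therefore suffices to bound the sum of $\sqrt r$ over all epochs.

Over the successful epochs, $\sum r\le20\Delta/\epsilon$, and so

$$\sum\sqrt r\le\frac{20\Delta}{\epsilon}\sqrt{\frac2{r_\nu}} .$$

The epochs that halve the radius have distinct radii of the form $2^{-j}$. Together with the last epoch, they contribute at most $5$ to the sum. Substituting the value of $r_\nu$ proves both termination and (9). ∎

**Corollary IV.5 (Rates in the spectral and Schatten norms).** *Let $\|\cdot\|=\|\cdot\|_{[q]}$ with $1<q\le\infty$. Use the rule (2) if $q=\infty$, and the rule of Proposition III.5 otherwise. Assume $(\mathrm A_1)$ and $(\mathrm A_\nu)$.*

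*(a) For $0<\epsilon\le\min\{L_1,L_\nu\}$, the output satisfies $\|\operatorname{grad}f(\widehat X)\|_{[q']}\le60\epsilon$, and (9) holds with*

$$\kappa=11(4+\ln p)\quad(q=\infty),\qquad\kappa\le Cq^2/(q-1)\quad(q<\infty).$$

*The leading exponent of $1/\epsilon$ is $2$, $7/4$ and $5/3$ for $\nu=1,2,3$, respectively.*

*(b) Run Algorithm 1 with $\epsilon=2^{-j}L_1$ for $j=0,1,\dots$, starting each run from the previous output. Once the first run has ended, the latest output $\widehat X_n$ after $n$ evaluations satisfies*

$$\|\operatorname{grad}f(\widehat X_n)\|_{[q']}\le C'(\kappa/n)^{\frac{2\nu}{3\nu+1}},$$

*where $C'$ depends only on $L_1$, $L_\nu$ and the oscillation of $f$ on $\mathrm{St}(p,N)$.*

*Proof.* (a) We have $\|Z_{K-1}\|_2\le\|Y_0\|_2+r\le2$. Combine Lemma II.3(b) and Theorem IV.4 with Theorem III.4 or Proposition III.5.

(b) Enlarge $L_\nu$ so that $L_\nu\ge L_1$. By (9), the runs $0,\dots,j+1$ together use at most $C''\kappa\,2^{j(3\nu+1)/(2\nu)}$ evaluations, where $C''$ has the stated dependence. If run $j$ is the last completed one, this number is at least $n$. Solve for $2^{-j}$ and apply (a). ∎

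**Remark IV.6 (On Theorem IV.4).**

(a) (Relation to [1]). The case $\nu=1$ needs only the smoothness assumed in [1]. Corollary IV.5(b) thus gives, for the outputs of the present method, the convergence of the gradient to zero together with the rate $n^{-1/2}$. The same run has the rate $n^{-4/7}$ under $(\mathrm A_2)$ and $n^{-3/5}$ under $(\mathrm A_3)$.

(b) (Comparison with Frobenius bounds). Let $L_\nu$ and $L_\nu^F$ be the best constants for the spectral and Frobenius norms. Then

$$L_\nu^F\le L_\nu\le(2p)^{(\nu+1)/2}L_\nu^F .$$

A Frobenius guarantee implies nuclear norm $\epsilon$ when it is applied with accuracy $\epsilon/\sqrt{2p}$. Even without logarithmic or curvature terms, the Euclidean rates then give

$$\Delta\,(L_1^F)^{1/2}(L_\nu^F)^{1/(2\nu)}\big(\sqrt{2p}/\epsilon\big)^{\frac{3\nu+1}{2\nu}} .$$

For the spectral norm, the leading term of (9) never exceeds this by more than a factor $\mathcal O(\log2p)$. When the two sets of constants are comparable, it is smaller by a factor of order $p^{7/8}/\log2p$ for $\nu=2$, and $p^{5/6}/\log2p$ for $\nu=3$.

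(c) (A class of examples). Let $f(X)=g(WX)$ for a matrix $W$ and a $C^4$ function $g$, as in Procrustes-type problems. Since $\|WE\|_F\le\|W\|_F\|E\|_2$, Lemma II.3(a) applies in the spectral norm with $\mu_j=\|W\|_F^j\gamma_j$. Here $\gamma_j$ bounds $\mathrm D^jg$ on $W\,\mathrm{St}(p,N)$ with respect to the Frobenius norm. The corresponding Frobenius estimate for $f$ is $\|W\|_2^j\gamma_j$. The two estimates are comparable whenever $W$ has bounded stable rank.

(d) (Scope). We count evaluations and assume that the auxiliary problems are solved exactly. The maximization in (2) is a strongly concave quadratic problem over a spectral-norm ball, and we do not claim for it the $\mathcal O(Np^2)$ arithmetic cost per iteration of [1]. Proposition III.5 is an existence result. The exponents $7/4$ and $5/3$ are those known to be optimal in Euclidean space [6]. We prove no lower bound on $\mathrm{St}(p,N)$, and we do not know whether the factor $\log2p$ is necessary.
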